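# BELIEF PROPAGATION ON PARTIALLY ORDERED SETS: FIXED POINTS AT THE BOUNDARY

Claude

*Autonomous unpublished manuscript*

**Abstract.** McEliece and Yildirim matched the fixed points of *belief propagation on a partially ordered set* (PBP) with the stationary points of the Bethe–Kikuchi free energy. Their correspondence involves only positive beliefs, and it can miss the minimum of the free energy altogether. We extend it to the closed polytope of consistent beliefs, for every finite labelled poset and all nonnegative kernels for which this polytope is nonempty. The consistent limits of PBP beliefs are exactly the points that are stationary in every direction that does not enlarge the support at an element with negative overcounting number. Every local minimum is such a point. After the states that no consistent beliefs use have been deleted, we prove two quantitative versions. The Frank–Wolfe gap of the free energy equals the least residual of an approximate fixed point, and PBP with beliefs clipped at level $\epsilon$ always has a fixed point whose free energy is within $O(\epsilon\ln(1/\epsilon))$ of the minimum.

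## 1. Introduction.

Building on the work of Yedidia, Freeman, and Weiss, McEliece and Yildirim [7, Theorem 3] proved that the beliefs at the fixed points of PBP are the stationary points of the Bethe–Kikuchi (BK) free energy. Their proof assumes a connected poset with no zero overcounting number, and it takes logarithms of the messages. It therefore describes only the interior of the polytope of consistent beliefs. The minimum of the free energy need not lie there. Even on a six-element junction poset with positive kernels there may be no interior stationary point, while the PBP beliefs converge to the minimum and the messages diverge (Appendix A).

In this paper we prove the correspondence on the whole polytope, assuming only that it is nonempty. We characterize the consistent beliefs that messages can approach, and show that they include every local minimum. The BK approximation can thus always be recovered from messages that are nearly consistent. Our results concern fixed points and their limits; we do not claim that iterating PBP finds them.

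For positive beliefs, the restrictions on the poset were removed by Peltre [8, 9] for intersection-closed families, and by Sergeant-Perthuis [11] for all finite posets. Our Lemma 1 is their computation. Work on the boundary has concentrated on factor graphs. There Yedidia, Freeman, and Weiss [13] proved that positive factors force local minima into the interior, and conjectured that their results extend to nonnegative factors. Huang and Vontobel [5] gave examples on both sides of this conjecture, together with a dual framework for studying the global minimum of the Bethe free energy. Theirs is the closest earlier work, and we claim no priority for the global minimum on factor graphs. What we add is the treatment of arbitrary posets, the exact description of all limits, the inclusion of all local minima, and the quantitative statements. The key step is a sign argument (Lemma 2) that works whatever the signs of the overcounting numbers below the maximal elements.

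The paper is arranged as follows. Section 2 fixes notation, and Section 3 describes the beliefs that messages can produce. Section 4 defines stationarity on the boundary, and Section 5 proves the main result, Theorem 1. In the next two sections we first delete the states that no consistent beliefs use. Section 6 then matches approximate fixed points with approximate stationary points, with no loss in the error. Section 7 shows that clipping the beliefs at the maximal elements yields exact fixed points near the minimum. Section 8 lists open questions.

(Appendix A works out the six-element example. Appendix B proves that, for positive kernels and nonempty labels, the size of the messages can be bounded in terms of $\epsilon$ and local parameters alone.)

## 2. The PBP algorithm and the BK free energy.

*This section recalls the objects of [7] and introduces limiting fixed points.*

Let $A$ be an alphabet of $q$ letters and $P$ a finite poset. Each $\rho\in P$ has a label $L(\rho)\subseteq\{1,\dots,n\}$, with $L(\sigma)\subseteq L(\rho)$ when $\sigma\le\rho$. For $x_\rho\in A^{L(\rho)}$ and $\sigma\le\rho$, we write $x_\sigma$ for the projection of $x_\rho$. Let $E$ be the edge set of the Hasse diagram. An edge $e=(\rho,\sigma)$ has $\operatorname{init}e=\rho$ above $\operatorname{fin}e=\sigma$. The overcounting numbers are defined by

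$$\sum_{\rho\ge\sigma}\phi(\rho)=1\qquad(\sigma\in P).\tag{2.1}$$

In particular $\phi=1$ on the set $M$ of maximal elements.

Each $\rho$ carries a kernel $a_\rho(x_\rho)\ge0$, with support $\Omega_\rho$. We require that

$$x_\rho\in\Omega_\rho\ \text{ and }\ \sigma\le\rho\quad\Longrightarrow\quad x_\sigma\in\Omega_\sigma .\tag{2.2}$$

This holds on any junction poset, where $a_\sigma$ is a factor of $a_\rho$. We use no other property of junction posets.

A *state* is a pair $(\rho,x_\rho)$ with $x_\rho\in\Omega_\rho$, and $\Omega$ is the set of all states. A *family* $y=(y_\rho)$ is a real function on $\Omega$, extended by zero. An example is the energy $h_\rho=-\ln a_\rho$. We write $y_\rho(x_\sigma)$ for the marginal of $y_\rho$, and call $y$ *consistent* if $y_\rho(x_\sigma)=y_\sigma(x_\sigma)$ for every edge $(\rho,\sigma)$. The same equation then holds for all $\sigma\le\rho$. We use the pairings

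$$\langle y,U\rangle=\sum_{\rho}\sum_{x_\rho}y_\rho(x_\rho)U_\rho(x_\rho),\qquad 
\langle y,U\rangle_\phi=\sum_{\rho}\phi(\rho)\sum_{x_\rho}y_\rho(x_\rho)U_\rho(x_\rho).$$

Let $\mathcal B$ be the polytope of consistent families of probability densities. We assume throughout that $\mathcal B\neq\emptyset$. In the setting of [7] this is automatic, since $\mathcal B$ contains the marginals of the global density. The BK variational free energy and its minimum are

$$\widetilde F(b)=\langle b,\,h+\ln b\rangle_\phi,\qquad F^*=\min_{b\in\mathcal B}\widetilde F(b),$$

with $0\ln0=0$.

A message $m_e$ is a function on $\Omega_{\operatorname{fin}e}$, positive unless we say otherwise. Put $E(\rho)=\{e:\operatorname{init}e\not\le\rho,\ \operatorname{fin}e\le\rho\}$. The beliefs $\beta=\beta(m)$ and the free energy of a set of messages are

$$\beta_\rho(x_\rho)=\frac{a_\rho(x_\rho)}{Z_\rho}\prod_{e\in E(\rho)}m_e(x_{\operatorname{fin}e}),\qquad F(m)=-\sum_\rho\phi(\rho)\ln Z_\rho,$$

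where $Z_\rho$ normalizes $\beta_\rho$. Up to a constant factor, the PBP update [7, (4.10)] on the edge $e=(\rho,\sigma)$ is

$$m_e(x_\sigma)\leftarrow m_e(x_\sigma)\,\frac{\beta_\rho(x_\sigma)}{\beta_\sigma(x_\sigma)}.\tag{2.3}$$

Thus $m$ is a fixed point exactly when $\beta(m)\in\mathcal B$, that is, when the *inconsistency*

$$\eta(m)=\max_{(\rho,\sigma)\in E}\ \sum_{x_\sigma}|\beta_\rho(x_\sigma)-\beta_\sigma(x_\sigma)|$$

is zero.

DEFINITION. *A* limiting fixed point *of PBP is a point $b\in\mathcal B$ such that $\beta(m^j)\to b$ for some sequence of positive messages $m^j$.*

Equivalently, it is a limit of beliefs along which $\eta(m^j)\to0$.

## 3. The beliefs that messages can produce.

*Here we describe the image of the map $m\mapsto\beta(m)$ by linear equations. The argument is that of [9] and [11, Theorem 2.1], carried out on a restricted set of states.*

Call $S\subseteq\Omega$ a *support system* if it satisfies (2.2) in place of $\Omega$. The support of any $b\in\mathcal B$ is a support system. Let $T(S)$ be the space of consistent families $y$ that vanish outside $S$ and have $\sum_{x_\rho}y_\rho(x_\rho)=0$ for every $\rho$. Write $T=T(\Omega)$.

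LEMMA 1. *Let $U$ be a real function on a support system $S$. Then $\langle y,U\rangle_\phi=0$ for all $y\in T(S)$ if and only if there are constants $z_\rho$ and functions $\lambda_e$ on $S_{\operatorname{fin}e}$ with*

$$U_\rho(x_\rho)=z_\rho+\sum_{e\in E(\rho)}\lambda_e(x_{\operatorname{fin}e})\qquad\text{on }S.\tag{3.1}$$

*In that case $\langle b,U\rangle_\phi=\sum_\rho\phi(\rho)z_\rho$ for every $b\in\mathcal B$ that vanishes outside $S$. If $U$ is rational, $z$ and $\lambda$ may be taken rational.*

*Proof.* Working with functions on $S$, define

$$(\zeta v)_\rho(x_\rho)=\sum_{\sigma\le\rho}v_\sigma(x_\sigma),\qquad
(\partial\lambda)_\sigma(x_\sigma)=\sum_{\operatorname{fin}e=\sigma}\lambda_e(x_\sigma)-\sum_{\operatorname{init}e=\sigma}\lambda_e(x_{\operatorname{fin}e}).$$

The map $\zeta$ is unitriangular, so it is a bijection, and it restricts to a bijection on families of constants. In $(\zeta\partial\lambda)_\rho$ the edges with both ends $\le\rho$ cancel, leaving $\sum_{e\in E(\rho)}\lambda_e$. So (3.1) says that $\zeta^{-1}U$ is $\partial\lambda$ plus a family of constants.

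For consistent $y$ vanishing outside $S$, (2.1) gives $\langle y,\zeta v\rangle_\phi=\langle y,v\rangle$. For any $y$ vanishing outside $S$,

$$\langle y,\partial\lambda\rangle=\sum_{e=(\rho,\sigma)}\sum_{x_\sigma}\lambda_e(x_\sigma)\bigl(y_\sigma(x_\sigma)-y_\rho(x_\sigma)\bigr).$$

Hence the orthogonal complement of $T(S)$ under $\langle\cdot,\cdot\rangle$ consists of the families $\partial\lambda$ plus constants. This proves the equivalence. The same two identities give $\langle b,\zeta\partial\lambda\rangle_\phi=0$, which proves the second claim. The last claim holds because (3.1) is a linear system with integer coefficients. ∎

Now take $S=\Omega$ and $\lambda=\ln m$. A family $\beta$ of densities, positive on $\Omega$, has the form $\beta(m)$ if and only if

$$\langle y,\,h+\ln\beta\rangle_\phi=0\qquad\text{for all }y\in T.\tag{3.2}$$

Moreover $\langle b,h+\ln\beta(m)\rangle_\phi=F(m)$ for every $b\in\mathcal B$. Writing $D$ for the Kullback–Leibler distance, we obtain

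$$\widetilde F(b)-F(m)=\sum_\rho\phi(\rho)\,D\bigl(b_\rho\,\|\,\beta_\rho(m)\bigr)\qquad(b\in\mathcal B).\tag{3.3}$$

## 4. Stationary points on the boundary.

*The free energy has no gradient on the boundary of $\mathcal B$. In this section we single out the directions in which it should be required to be stationary.*

Let $b\in\mathcal B$ have support $S$. A direction $y\in T$ is *admissible* at $b$ if $y_\rho(x_\rho)\ge0$ at every state outside $S$, with equality whenever $\phi(\rho)<0$. In other words, $b+ty$ lies in $\mathcal B$ for small $t>0$, and it has the same support as $b$ at every element with negative overcounting number. Every $y\in T(S)$ is admissible.

DEFINITION. *A point $b\in\mathcal B$ is* stationary *if the one-sided derivative of $\widetilde F$ at $b$ is zero in every admissible direction.*

When $S=\Omega$, every $y\in T$ is admissible and this is the usual notion. In general, put

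$$\kappa(y)=\sum_{(\rho,x_\rho)\in\Omega\setminus S}\phi(\rho)\,y_\rho(x_\rho).$$

For admissible $y$, as $t\downarrow0$,

$$\widetilde F(b+ty)=\widetilde F(b)+\kappa(y)\,t\ln t+O(t).\tag{4.1}$$

For $y\in T(S)$ the derivative is $\langle y,h+\ln b\rangle_\phi$, the sum being taken over $S$.

LEMMA 2. *A direction $y\in T$ is admissible if and only if $\phi(\rho)y_\rho(x_\rho)\ge0$ at every state outside $S$. If $y$ is admissible and $y\notin T(S)$, then $\kappa(y)>0$.*

*Proof.* An admissible direction plainly satisfies the sign condition. Conversely, assume the sign condition. Since $\phi=1$ on $M$, we have $y_\rho\ge0$ outside $S_\rho$ for every $\rho\in M$.

Let $(\sigma,x_\sigma)$ be any state outside $S$, and choose $\rho\in M$ with $\rho\ge\sigma$. Every $x_\rho$ that projects to $x_\sigma$ lies outside $S_\rho$, because $S$ is a support system. Therefore

$$y_\sigma(x_\sigma)=\sum_{x_\rho\mapsto x_\sigma}y_\rho(x_\rho)\ge0 .$$

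If $\phi(\sigma)<0$, the sign condition forces equality. So $y$ is admissible.

If $y\notin T(S)$, one of these sums is positive, and so is one of its terms $y_\rho(x_\rho)$. That term also occurs in $\kappa(y)$, which has no negative terms. ∎

LEMMA 3. *The following are equivalent.*

1. *$b$ is stationary.*
2. *No admissible direction has a negative derivative, finite or infinite.*
3. *Every admissible direction lies in $T(S)$, and $\langle y,h+\ln b\rangle_\phi=0$ for all $y\in T(S)$.*

*In particular, every local minimum of $\widetilde F$ on $\mathcal B$ is stationary.*

*Proof.* The implications $3\Rightarrow1\Rightarrow2$ are immediate. Assume 2. By Lemma 2 and (4.1), an admissible direction outside $T(S)$ would have derivative $-\infty$, so there is none. For $y\in T(S)$, both $y$ and $-y$ are admissible, so the derivative is zero. Finally, a local minimum satisfies 2. ∎

This notion has a familiar interpretation. The function

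$$c\mapsto\widetilde F(c)+\sum_{\phi(\sigma)<0}|\phi(\sigma)|\,D(c_\sigma\|b_\sigma)$$

is convex on $\mathcal B$. It is finite exactly when $c-b$ is admissible, and in such directions it has the same derivative at $b$ as $\widetilde F$. By Lemma 3, $b$ is stationary if and only if $b$ minimizes this function. Convex majorants of this kind underlie the double-loop algorithms of [14] and [4].

## 5. Equivalence of limiting fixed points and stationary points.

*We now prove the main result. The method of reaching a face of a log-linear family along a monomial curve is standard (see [2]). Lemma 2 is what shows that the required faces can be reached.*

Suppose first that $\beta^j=\beta(m^j)\to b\in\mathcal B$, and let $S$ be the support of $b$. Let $y$ be admissible at $b$. By (3.2),

$$\sum_{(\rho,x_\rho)\in\Omega}\phi(\rho)\,y_\rho(x_\rho)\bigl(h_\rho(x_\rho)+\ln\beta^j_\rho(x_\rho)\bigr)=0 .$$

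The terms from $S$ converge. Outside $S$ the coefficients $\phi(\rho)y_\rho(x_\rho)$ are nonnegative and the logarithms tend to $-\infty$. These coefficients must therefore all vanish, and Lemma 2 gives $y\in T(S)$. Passing to the limit, we find $\langle y,h+\ln b\rangle_\phi=0$. By Lemma 3, $b$ is stationary.

In addition, $D(b_\rho\|\beta^j_\rho)\to0$ for every $\rho$. So (3.3) gives $F(m^j)\to\widetilde F(b)$, although the individual terms $\ln Z_\rho$ may diverge.

For the converse, let $b$ be stationary with support $S$. We construct the messages in three steps.

*Step 1: the exponents.* Consider the subspace

$$Y=\Bigl\{\bigl(\phi(\rho)y_\rho(x_\rho)\bigr)_{(\rho,x_\rho)\in\Omega\setminus S}\ :\ y\in T\Bigr\}.$$

If a vector of $Y$ is nonnegative, the corresponding $y$ is admissible by Lemma 2. It then lies in $T(S)$ by Lemma 3, so the vector is zero.

Stiemke's theorem (see [10, Chapter 7]) says that a subspace of $\mathbb R^N$ containing no nonzero nonnegative vector is orthogonal to some strictly positive vector. Let $W$ be such a vector for $Y$. We may take $W$ rational, since $Y$ is spanned by rational vectors. Extend $W$ by zero on $S$; if $S=\Omega$, simply take $W=0$. Then $\langle y,W\rangle_\phi=0$ for all $y\in T$. Applying Lemma 1 on $\Omega$ and clearing denominators, we may assume that

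$$W_\rho(x_\rho)=z_\rho+\sum_{e\in E(\rho)}w_e(x_{\operatorname{fin}e}),$$

with all $z_\rho$ and $w_e$ integer-valued. Thus $W=0$ on $S$ and $W\ge1$ outside $S$.

*Step 2: the coefficients.* By Lemma 3, the function $h+\ln b$ on $S$ satisfies the condition of Lemma 1. Hence

$$h_\rho+\ln b_\rho=z'_\rho+\sum_{e\in E(\rho)}\lambda_e\qquad\text{on }S.\tag{5.1}$$

Extend each $\lambda_e$ by zero to $\Omega_{\operatorname{fin}e}$.

*Step 3: the messages.* For $t>0$, put $m_e^t=\exp(\lambda_e)\,t^{w_e}$. Then $\beta_\rho(m^t)$ is proportional to

$$a_\rho\exp\Bigl(z'_\rho+\sum_{e\in E(\rho)}\lambda_e\Bigr)\,t^{W_\rho}.$$

This expression equals $b_\rho$ on $S_\rho$ and is $O(t)$ elsewhere. So $\beta(m^t)=b+O(t)$, and $b$ is a limiting fixed point.

By Lemma 3, this construction applies to every local minimum. Applied to a global minimum, it gives messages with $\eta(m^t)\to0$ and $F(m^t)\to F^*$. On the other hand, any sequence with $\eta(m^j)\to0$ has a subsequence whose beliefs converge to some $b\in\mathcal B$. Along that subsequence $F(m^j)\to\widetilde F(b)\ge F^*$. We have proved the following.

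THEOREM 1. *Let $P$ be any finite labelled poset, with nonnegative kernels satisfying (2.2) and with $\mathcal B\ne\emptyset$.*

*(a) The limiting fixed points of PBP are exactly the stationary points of $\widetilde F$ on the closed polytope $\mathcal B$. Each is the limit, as $t\downarrow0$, of the beliefs of messages whose entries are positive constants times integer powers of $t$.*

*(b) If $\beta(m^j)\to b\in\mathcal B$, then $F(m^j)\to\widetilde F(b)$.*

*(c) Every local minimum of $\widetilde F$ on $\mathcal B$ is a limiting fixed point, and*

$$F^*=\lim_{s\downarrow0}\ \inf\{F(m):\eta(m)\le s\}.$$

When $S=\Omega$ the messages $m^t$ do not depend on $t$, and we recover [7, Theorem 3]. One might hope to avoid limits by allowing zeros in the messages. The next statement says exactly when this works.

COROLLARY. *A point $b\in\mathcal B$ with support $S$ equals $\beta(m)$ for some nonnegative messages with all $Z_\rho>0$ if and only if $b$ is stationary and each state $(\rho,x_\rho)$ outside $S$ has an edge $e\in E(\rho)$ with $x_{\operatorname{fin}e}\notin S_{\operatorname{fin}e}$.*

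*Proof.* Suppose $b=\beta(m)$. Adding $t$ to every message entry and letting $t\downarrow0$ shows that $b$ is a limiting fixed point, so $b$ is stationary. If $b$ vanishes at a state $(\rho,x_\rho)$, then $m_e(x_{\operatorname{fin}e})=0$ for some $e\in E(\rho)$. Since $e\in E(\operatorname{fin}e)$, the belief at $\operatorname{fin}e$ vanishes at $x_{\operatorname{fin}e}$ too.

Conversely, take $\lambda$ from (5.1), and put $m_e=\exp(\lambda_e)$ on $S_{\operatorname{fin}e}$ and $m_e=0$ elsewhere. ∎

The extra condition can fail at a global minimum (compare [5]). Take the factor graph on three bits whose factors are the indicators of $x_1\le x_2$, $x_2\le x_3$, and $x_3\le x_1$. Consistency forces every pair belief onto the diagonal, and $\widetilde F=0$ on $\mathcal B$. At the minimum with uniform single-bit beliefs, the pair state $(0,1)$ violates the condition.

## 6. Approximate fixed points and approximate stationary points.

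*In this section we make the correspondence quantitative: a standard measure of non-stationarity is shown to equal a residual of the messages.*

Call the kernels *reduced* if some $u\in\mathcal B$ is positive on all of $\Omega$. Positive kernels are reduced, with $u$ uniform. Any kernels can be made reduced by setting them to zero at the states where every $b\in\mathcal B$ vanishes. This preserves (2.2) and changes neither $\mathcal B$ nor $\widetilde F$. In this section and the next we assume that the kernels are reduced. We fix such a $u$, and let $\mathcal B^\circ$ be the set of points of $\mathcal B$ that are positive on $\Omega$.

The *Frank–Wolfe gap* of $\widetilde F$ at $c\in\mathcal B^\circ$ is

$$G(c)=\max_{c'\in\mathcal B}\ \langle c-c',\,h+\ln c\rangle_\phi .$$

It is the largest decrease over $\mathcal B$ of the linearization of $\widetilde F$ at $c$, and it is zero exactly when $c$ is stationary. For the messages, write $D_\infty(p\|p')=\max_x\ln(p(x)/p'(x))$.

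DEFINITION. *A pair $(m,c)$, with $c\in\mathcal B^\circ$, is a* $\delta$-fixed point *if $\beta_\sigma(m)=c_\sigma$ for all $\sigma\notin M$ and the residual*

$$r(m,c)=\sum_{\rho\in M}\Bigl(D\bigl(c_\rho\|\beta_\rho(m)\bigr)+D_\infty\bigl(\beta_\rho(m)\|c_\rho\bigr)\Bigr)$$

*is at most $\delta$.*

A $0$-fixed point is an ordinary fixed point. At a $\delta$-fixed point we have $\beta_\rho\le e^\delta c_\rho$, so $\|\beta_\rho-c_\rho\|_1\le2\delta$. Consequently $\eta(m)\le2\delta$, and the update (2.3) multiplies no message entry by more than $e^\delta$. By (3.3),

$$0\le\widetilde F(c)-F(m)\le\delta.\tag{6.1}$$

We need the optimality conditions for linear programs over $\mathcal B$, whose multipliers are known to act as reparametrizations [12]. For $0\le\epsilon<1$, let

$$\mathcal B_\epsilon=(1-\epsilon)\mathcal B+\epsilon u=\{b\in u+T:\ b_\rho\ge\epsilon u_\rho\text{ for all }\rho\in M\}.$$

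The two descriptions agree because the inequalities at the other elements follow by marginalization. Hence $b^*\in\mathcal B_\epsilon$ minimizes $b\mapsto\langle b,g\rangle_\phi$ over $\mathcal B_\epsilon$ if and only if there is a family $\nu$ such that

$$\begin{gathered}\nu\ge0,\qquad \nu_\sigma=0\ \text{ for }\sigma\notin M,\qquad \nu=0\ \text{ wherever }b^*>\epsilon u,\\ \langle y,g-\nu\rangle_\phi=0\quad\text{for all }y\in T.\end{gathered}\tag{6.2}$$

Suppose (6.2) holds with $g=h+\ln c$, where $c\in\mathcal B^\circ$. By (3.2) there are messages $m$ with

$$\beta_\sigma=c_\sigma\quad(\sigma\notin M),\qquad\beta_\rho=c_\rho e^{-\nu_\rho}/\gamma_\rho\quad(\rho\in M),\tag{6.3}$$

where $\gamma_\rho$ is a normalizing constant. The terms $\ln\gamma_\rho$ cancel in the residual, so

$$r(m,c)=\langle c,\nu\rangle-\sum_{\rho\in M}\min\nu_\rho\le\langle c,\nu\rangle.\tag{6.4}$$

THEOREM 2. *Let the kernels be reduced and let $c\in\mathcal B^\circ$. Then $G(c)$ is the least $\delta$ for which there are messages $m$ making $(m,c)$ a $\delta$-fixed point.*

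*Proof.* Let $(m,c)$ be a $\delta$-fixed point, and let $c'\in\mathcal B$. By (3.2),

$$\langle c-c',h+\ln c\rangle_\phi=\langle c-c',\ln c-\ln\beta\rangle_\phi
=\sum_{\rho\in M}\Bigl(D(c_\rho\|\beta_\rho)+\sum_{x_\rho}c'_\rho\ln\frac{\beta_\rho}{c_\rho}\Bigr)\le r(m,c).$$

So $G(c)\le\delta$.

Conversely, let $b^*$ attain the maximum that defines $G(c)$. Take $\nu$ from (6.2), with $\epsilon=0$ and $g=h+\ln c$. Then $\langle b^*,\nu\rangle=0$, and so $G(c)=\langle c-b^*,\nu\rangle=\langle c,\nu\rangle$. By (6.4), the messages of (6.3) have $r(m,c)\le G(c)$. ∎

## 7. The clipped PBP algorithm.

*We show that placing a floor under the beliefs at the maximal elements gives an algorithm that always has a fixed point, and we use it to approach the local minima.*

Fix $0<\epsilon<1$. Put $\hat\beta_\sigma=\beta_\sigma$ for $\sigma\notin M$, and

$$\hat\beta_\rho=\max(\gamma_\rho\beta_\rho,\ \epsilon u_\rho)\qquad(\rho\in M),$$

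where $\gamma_\rho$ makes the entries sum to one. The sum is continuous in $\gamma_\rho$, and strictly increasing once it exceeds $\epsilon$. It is at most one at $\gamma_\rho=1-\epsilon$ and at least one at $\gamma_\rho=1$. So $\gamma_\rho$ is unique and lies in $[1-\epsilon,1]$. This operation is the relative-entropy projection used in [3].

The *$\epsilon$-clipped PBP algorithm* is (2.3) with $\hat\beta_\rho$ in the numerator. Its fixed points are the messages for which $\hat\beta$ is consistent. The clipping has no effect when $\beta_\rho\ge\epsilon u_\rho$ for all $\rho\in M$.

A *Karush–Kuhn–Tucker (KKT) point* of $\widetilde F$ on $\mathcal B_\epsilon$ is a point $c\in\mathcal B_\epsilon$ with $\langle c'-c,h+\ln c\rangle_\phi\ge0$ for all $c'\in\mathcal B_\epsilon$. Contracted polytopes, and the comparison of their gaps and minima with the original ones, were used for Frank–Wolfe methods in [6]. Write $\operatorname{osc}$ for maximum minus minimum over $\Omega_\rho$, and set

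$$\delta(\epsilon)=\frac{\epsilon}{1-\epsilon}\sum_{\rho}|\phi(\rho)|\Bigl(1+\operatorname{osc}h_\rho+\ln\frac1{\epsilon\min u_\rho}\Bigr)=O\bigl(\epsilon\ln(1/\epsilon)\bigr).$$

THEOREM 3. *Let the kernels be reduced and let $0<\epsilon<1$.*

*(a) The clipped beliefs $\hat\beta$ at the fixed points of $\epsilon$-clipped PBP are exactly the KKT points of $\widetilde F$ on $\mathcal B_\epsilon$.*

*(b) For every such fixed point $m$, the pair $(m,\hat\beta)$ is a $\delta(\epsilon)$-fixed point of PBP, and $\eta(m)\le2\epsilon$.*

*(c) There is such a fixed point with $|F(m)-F^*|\le\delta(\epsilon)$.*

*Proof.* (a) Let $m$ be a fixed point, and put $c=\hat\beta\in\mathcal B_\epsilon$ and $g=h+\ln c$. Define $\nu_\rho=\ln\bigl(c_\rho/(\gamma_\rho\beta_\rho)\bigr)$ on $M$ and $\nu=0$ elsewhere. Then $\nu\ge0$, and $\nu=0$ wherever $c>\epsilon u$. Also $g-\nu$ differs from $h+\ln\beta$ by constants. By (3.2), condition (6.2) holds with $b^*=c$, so $c$ is a KKT point.

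Conversely, let $c$ be a KKT point. Take $\nu$ from (6.2) with $b^*=c$, and take $m$ from (6.3). Let $\rho\in M$. Where $\nu_\rho=0$ we have $\gamma_\rho\beta_\rho=c_\rho\ge\epsilon u_\rho$. Where $\nu_\rho>0$ we have $\gamma_\rho\beta_\rho<c_\rho=\epsilon u_\rho$. Hence $\hat\beta=c$, and $m$ is a fixed point.

(b) With $c$, $g$, and $\nu$ as above, $\langle c,\nu\rangle=\epsilon\langle u,\nu\rangle$. Since $c\ge\epsilon u$,

$$(1-\epsilon)\langle u,\nu\rangle=\langle u-c,g\rangle_\phi\le\sum_\rho|\phi(\rho)|\Bigl(\operatorname{osc}h_\rho+\ln\frac1{\epsilon\min u_\rho}\Bigr).\tag{7.1}$$

Now (6.4) gives $r(m,c)\le\delta(\epsilon)$. The bound on $\eta(m)$ follows from $\hat\beta_\rho\ge(1-\epsilon)\beta_\rho$.

(c) Let $c$ minimize $\widetilde F$ on $\mathcal B_\epsilon$. It is a KKT point, so it comes from a fixed point $m$. Let $b$ be a global minimum on $\mathcal B$. The entropy of the mixture $(1-\epsilon)b_\rho+\epsilon u_\rho$ exceeds the corresponding average of the two entropies by an amount between $0$ and $\epsilon(1+\ln(1/\epsilon))$. Therefore

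$$\widetilde F(c)-F^*\le\epsilon\bigl(\widetilde F(u)-F^*\bigr)+\epsilon\bigl(1+\ln(1/\epsilon)\bigr)\sum_\rho|\phi(\rho)|.$$

We also have

$$\widetilde F(u)-F^*\le\sum_\rho|\phi(\rho)|\bigl(\operatorname{osc}h_\rho+\ln|\Omega_\rho|\bigr),\qquad |\Omega_\rho|\le1/\min u_\rho.$$

Thus $0\le\widetilde F(c)-F^*\le\delta(\epsilon)$. Combining this with (b) and (6.1) proves (c). ∎

A limiting fixed point need not be a limit of $\delta$-fixed points with $\delta\to0$ (Appendix A). For local minima, however, this stronger conclusion holds. The proof uses the penalty argument familiar from sequential optimality conditions [1].

THEOREM 4. *Let the kernels be reduced, and let $b$ be a local minimum of $\widetilde F$ on $\mathcal B$. Then there are $\delta_j$-fixed points $(m^j,c^j)$ with $\delta_j\to0$ and $\beta(m^j)\to b$. If the minimum is strict, the $m^j$ may be taken to be fixed points of $\epsilon_j$-clipped PBP with $\epsilon_j\to0$.*

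*Proof.* Choose a closed Euclidean ball $N$ about $b$ such that $b$ minimizes $\widetilde F$ on $\mathcal B\cap N$. For small $\epsilon$, let $c^\epsilon$ minimize $\widetilde F(c)+\|c-b\|^2$ on $\mathcal B_\epsilon\cap N$. Comparison with $(1-\epsilon)b+\epsilon u$ shows that $c^\epsilon\to b$. So $c^\epsilon$ is eventually interior to $N$.

Put $g=h+\ln c^\epsilon$. For each $c'\in\mathcal B$, apply the first-order condition at $c^\epsilon$ in the direction of $(1-\epsilon)c'+\epsilon u$. This gives

$$(1-\epsilon)\,G(c^\epsilon)\le\epsilon\,\langle u-c^\epsilon,g\rangle_\phi+2\|c^\epsilon-b\|\operatorname{diam}\mathcal B .$$

The inequality in (7.1) holds at every point of $\mathcal B_\epsilon$, so the right side tends to zero. Theorem 2 now supplies the messages.

If the minimum is strict, choose $N$ so that $b$ is the only minimizer on $\mathcal B\cap N$, and omit the quadratic term. By compactness we still have $c^\epsilon\to b$. For small $\epsilon$ the point $c^\epsilon$ is then a KKT point on $\mathcal B_\epsilon$, and Theorem 3 applies. ∎

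The messages may have to grow as $\epsilon\to0$. For positive kernels their growth is controlled by local data.

THEOREM 5. *Suppose the kernels are positive, with $|h_\rho|\le J$, and $u$ is uniform. Suppose each label has between $1$ and $\ell$ variables, and each variable lies in at most $\Delta$ labels. There is a constant $C=C(q,\ell,\Delta,J)$ with the following properties for $0<\epsilon\le1/(2\ell\Delta)$. Every fixed point of $\epsilon$-clipped PBP has the same beliefs as a fixed point with*

$$|\ln m_e(x_{\operatorname{fin}e})|\le C\ln(1/\epsilon)\qquad\text{for all }e\text{ and }x_{\operatorname{fin}e}.$$

*In particular, there are messages obeying this bound with $\eta(m)\le2\epsilon$ and $|F(m)-F^*|\le Cn\,\epsilon\ln(1/\epsilon)$.*

*Proof.* See Appendix B. ∎

The order $\ln(1/\epsilon)$ of the bound on the messages cannot be improved (Appendix A).

## 8. Summary and conclusions.

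Whenever consistent beliefs exist, the correspondence between PBP and the BK free energy extends to the closed polytope, provided that limits of messages are allowed. It then includes every local minimum. For reduced kernels it also holds at every level of approximation, with the same error on both sides, and a floor at the maximal elements guarantees an exact fixed point near the minimum value.

Several questions remain open.

- When does unmodified PBP converge in its beliefs to a boundary minimum, as it does in Appendix A?
- For which posets does a damped form of clipped PBP converge?
- Can the limits of $\delta$-fixed points, as $\delta\to0$, be recognized by a finite test like the third condition of Lemma 3?
- Which patterns of zeros in the kernels permit a bound independent of $n$, as in Theorem 5?

## APPENDIX

### A. A six-element example.

*This example illustrates a boundary minimum, separates the two kinds of limit, and shows that the message bound of Theorem 5 has the right order.*

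Let $\rho_i>\sigma_j>\tau_k$ for all $i,j,k\in\{1,2\}$. Give the $\rho_i$ and $\sigma_j$ the label $\{1,2\}$, and give $\tau_k$ the label $\{k\}$. The overcounting numbers are $1$, $-1$, and $1$ on the three levels. Take spins $s_1,s_2=\pm1$, let $a_{\rho_1}=e^{Js_1s_2}$ with $J>0$, and let the other kernels be $1$. This is a junction poset for $\mathcal R=\{\{1,2\}\}$ in the sense of [7].

A point of $\mathcal B$ is determined by one density $p(s_1,s_2)$. With $H$ denoting entropy,

$$\widetilde F=-J\sum_s p(s)\,s_1s_2-H(s_1)-H(s_2).$$

This function has constant nonzero slope in the direction $s_1s_2$, so there is no fixed point with positive messages. The unique minimum is the uniform density $p^*$ on $\{s_1=s_2\}$.

Run PBP in parallel from constant messages. The messages leaving $\sigma_j$ stay constant, and those leaving $\rho_i$ are proportional to $e^{\mu_is_1s_2}$. The coefficients of $s_1s_2$ in the log-beliefs at $\rho_1$, $\rho_2$, and $\sigma_j$ are $J+2\mu_2$, $2\mu_1$, and $\mu_1+\mu_2$. So the update is

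$$(\mu_1,\mu_2)\leftarrow(J+\mu_2,\ \mu_1).$$

Both parameters tend to infinity, and the beliefs converge to $p^*$.

By Lemma 3, the uniform density on $\{s_1\ne s_2\}$ is also stationary, and hence is a limiting fixed point. Taking $c'=p^*$ in the definition of $G$ shows that $\liminf G(c)\ge2J$ as $c$ approaches it. By Theorem 2, it is not a limit of $\delta$-fixed points with $\delta\to0$.

Finally, for any positive messages put $K_\rho=\frac14\sum_s s_1s_2\ln\beta_\rho(s)$ on the two upper levels. Equation (3.2) gives

$$K_{\rho_1}+K_{\rho_2}-K_{\sigma_1}-K_{\sigma_2}=J.$$

If all $|\ln m_e|\le\Lambda$, these four beliefs have entries at least $\frac14e^{-2J-8\Lambda}$. Then $|K_{\rho_i}-K_{\sigma_i}|\le\eta(m)e^{2J+8\Lambda}$, and so

$$\Lambda\ge\tfrac18\ln\frac{J}{2\eta(m)}-\tfrac J4 .$$

### B. Proof of Theorem 5.

*We first bound the multipliers by a local variation of the beliefs, and then choose small messages that produce the same beliefs.*

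Throughout, $C$ denotes a constant depending only on $q,\ell,\Delta,J$, which may change from line to line. Since labels are nonempty, each element has at most $\Delta$ elements weakly above it and at most $\ell\Delta$ weakly below it. The triangular recursions for $\phi$ and $\zeta^{-1}$ therefore give $|\phi|\le C$ and $\|\zeta^{-1}U\|_\infty\le C\|U\|_\infty$.

Let $m$ be a fixed point, and define $c$, $g$, and $\nu$ as in the proof of Theorem 3. Since $c\ge\epsilon u$ and $\epsilon\le1/2$, we have $\|g\|_\infty\le C\ln(1/\epsilon)$.

*The multipliers.* For $\tau\in M$, let $\bar\nu_\tau=\sum_{x_\tau}u_\tau\nu_\tau$. Choose $\rho\in M$ with $\bar\nu_\rho$ largest, and put $B=L(\rho)$. For each $\tau\in P$, let $c^B_\tau$ be the marginal of $c_\tau$ on $L(\tau)\setminus B$ times the uniform density on $L(\tau)\cap B$. Then $c^B\in\mathcal B$ and $c^B_\rho=u_\rho$. Also $c^B_\tau=c_\tau$ except at the at most $\ell\Delta$ elements whose labels meet $B$.

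Apply (6.2) to $y=c^B-c$, and use $\nu\ge0$ and $\sum_{x_\tau}c_\tau\nu_\tau=\epsilon\bar\nu_\tau$. This gives

$$C\ln(1/\epsilon)\ge\langle y,g\rangle_\phi=\langle y,\nu\rangle\ge\bar\nu_\rho-\epsilon\ell\Delta\,\bar\nu_\rho\ge\tfrac12\bar\nu_\rho .$$

As $u\ge q^{-\ell}$, we conclude that $\|\nu\|_\infty\le C\ln(1/\epsilon)$.

Hence $v=\zeta^{-1}(g-\nu)$ satisfies $\|v\|_\infty\le C\ln(1/\epsilon)$. Moreover $v$ equals $\partial\lambda$ plus constants, where $\lambda=\ln m$.

*The messages.* We use the standard interaction decomposition (see [9]). Let $\mathrm{Av}_i$ denote uniform averaging over $x_i$. For a function $f$ of the variables in a set $L$, and for $I\subseteq L$, put

$$f^I=\prod_{i\in I}(1-\mathrm{Av}_i)\prod_{i\in L\setminus I}\mathrm{Av}_i\,f .$$

Then $f=\sum_If^I$, the component $f^I$ depends only on $x_I$, and $\|f^I\|_\infty\le2^{|I|}\|f\|_\infty$. Adding to $L$ variables on which $f$ does not depend leaves these components unchanged, and the new components are zero.

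Fix $I\ne\emptyset$. The set $P_I=\{\sigma:I\subseteq L(\sigma)\}$ is closed upward and has at most $\Delta$ elements. For $\sigma\in P_I$,

$$v_\sigma^I=\sum_{\operatorname{fin}e=\sigma}\lambda^I_e-\sum_{\operatorname{init}e=\sigma,\ \operatorname{fin}e\in P_I}\lambda_e^I .$$

Thus $v^I$ is the net inflow of a flow on the part of the Hasse diagram induced by $P_I$. It therefore sums to zero over each connected component of that graph.

It follows that the same net inflow is produced by a flow $\mu^I$ on a spanning forest of that graph. The flow through a forest edge is, up to sign, the sum of $v^I_\sigma$ over one side of the edge. So $\|\mu_e^I\|_\infty\le\Delta2^\ell\|v\|_\infty$. Set $\mu^I_e=0$ on all other edges, and define

$$\lambda'_e=\sum_{\emptyset\ne I\subseteq L(\operatorname{fin}e)}\mu^I_e .$$

Then $\|\lambda'\|_\infty\le C\ln(1/\epsilon)$, and $\partial\lambda'$ differs from $v$, and hence from $\partial\lambda$, by constants. The messages $m'=\exp(\lambda')$ therefore have the same beliefs as $m$. So they form a fixed point of $\epsilon$-clipped PBP, with $\eta(m')=\eta(m)$, and $F(m')=F(m)$ by (3.3).

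Finally, $|P|\le n\Delta$ gives $\delta(\epsilon)\le Cn\,\epsilon\ln(1/\epsilon)$. The last assertion of the theorem now follows from Theorem 3(b) and (c). ∎

## REFERENCES

[1] R. Andreani, G. Haeser, and J.M. Martínez, "On sequential optimality conditions for smooth constrained optimization," *Optimization*, **60**(5): 627–641 (2011).

[2] D. Geiger, C. Meek, and B. Sturmfels, "On the toric algebra of graphical models," *Ann. Statist.*, **34**(3): 1463–1492 (2006).

[3] M. Herbster and M.K. Warmuth, "Tracking the best linear predictor," *J. Mach. Learn. Res.*, **1**: 281–309 (2001).

[4] T. Heskes, "Convexity arguments for efficient minimization of the Bethe and Kikuchi free energies," *J. Artif. Intell. Res.*, **26**: 153–190 (2006).

[5] Y. Huang and P.O. Vontobel, "On the relationship between the global minimum of the Bethe free energy function of a factor graph and sum-product algorithm fixed points," long version of a paper in *Proc. IEEE Information Theory Workshop* (2022).

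[6] R.G. Krishnan, S. Lacoste-Julien, and D. Sontag, "Barrier Frank-Wolfe for marginal inference," *Advances in Neural Information Processing Systems 28* (2015), arXiv:1511.02124.

[7] R.J. McEliece and M. Yildirim, "Belief propagation on partially ordered sets," in *Mathematical Systems Theory in Biology, Communications, Computation, and Finance*. New York: Springer, 2003.

[8] O. Peltre, "A homological approach to belief propagation and Bethe approximations," arXiv:1903.06088 (2019).

[9] O. Peltre, "Local max-entropy and free energy principles, belief diffusions and their singularities," arXiv:2310.02946 (2023).

[10] A. Schrijver, *Theory of Linear and Integer Programming*. Chichester: Wiley, 1986.

[11] G. Sergeant-Perthuis, "Regionalized optimization," arXiv:2201.11876 (2022).

[12] T. Werner, "A linear programming approach to max-sum problem: A review," *IEEE Trans. Pattern Anal. Mach. Intell.*, **29**: 1165–1179 (2007).

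[13] J.S. Yedidia, W.T. Freeman, and Y. Weiss, "Constructing free-energy approximations and generalized belief propagation algorithms," *IEEE Trans. Inform. Theory*, **51**(7): 2282–2312 (2005).

[14] A.L. Yuille, "CCCP algorithms to minimize the Bethe and Kikuchi free energies: Convergent alternatives to belief propagation," *Neural Computation*, **14**(7): 1691–1722 (2002).
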